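# A Direct Proof of Normality and the Euler–Lagrange Equation for Right-Invariant Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a result of Baillieul on fixed-endpoint problems with quadratic cost for right-invariant systems on matrix Lie groups. If the control directions and their pairwise brackets span the Lie algebra, then every optimal control has a normal multiplier. If the algebra is also closed under transposition, the control is obtained from a solution of a quadratic matrix differential equation. The proof uses a second-order expansion, one system of homogeneous linear equations, and Brouwer's fixed-point theorem. No maximum principle or index theory is needed.

**Key Words.** Right-invariant systems, matrix Lie groups, normality, necessary conditions, Goh condition.

## 1. Introduction

The central result of Baillieul (Ref. 1), which extends work of Brockett (Ref. 2), is an Euler–Lagrange equation for optimal controls on matrix Lie groups. It has two parts. Theorem 3.3 of Ref. 1, suggested by Krener, asserts that the problem is normal when the control directions and their pairwise brackets span the Lie algebra. Theorem 3.4 derives the equation from normality. The difficulty lies in the first part, for which Ref. 1 appeals to the high-order maximum principle (Ref. 3). Our aim is to prove both parts directly.

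The simplest earlier proof of normality in this generality known to us goes through the Goh condition (Ref. 4), in the form due to Agrachev and Sarychev (Ref. 5). See Ref. 6, Chapter 20, and, for systems with drift, Ref. 7, Section 5. That proof has three stages:

- One shows by induction that a vector-valued quadratic form has a regular zero if all its nonzero scalar projections have large index.
- One deduces a second-order open mapping theorem, which bounds the index of a Hessian at a minimizer without a normal multiplier.
- One shows with oscillating variations that the index is infinite unless the multiplier annihilates the brackets.

Le Donne's account of step-two groups (Ref. 8) also relies on Goh's condition. Golé and Karidi (Ref. 9) give a separate argument for two-step nilpotent groups, and Aronna, Motta, and Rampazzo (Ref. 10) obtain bracket conditions for impulsive problems by set separation.

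We replace the three stages with one construction. A commutator loop is repeated several times, with weights chosen to cancel its first-order effect on both the endpoint and the cost. What remains is a nearly affine function of the parameters of the loop, so the endpoint condition can be solved at once.

The ingredients have precedents. Commutator loops are classical. Perturbations of the form $sV+s^2S$ and the use of Brouwer's theorem come from the proofs of open mapping theorems, and counting dimensions to remove first-order terms is basic to the index method (Refs. 5–7). The closest relative of our Lemma 2.2 is Lemma 3.4 of Le Donne and Lokutsievskiy (Ref. 11), which realizes prescribed signed areas under finitely many linear constraints in order to study the regularity of geodesics. What we contribute is the short argument assembled from these ideas.

Section 2 constructs the variations, Section 3 proves normality, and Section 4 derives the differential equation.

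Let $\mathfrak g\subseteq\mathfrak{gl}(n,\mathbb R)$ be a Lie algebra of dimension $\nu$, and let $G$ be the corresponding connected group. We write ${}^tC$ for the transpose, $\langle C,D\rangle=\operatorname{tr}({}^tC\,D)$ for the inner product, $|\cdot|$ for its norm, and $\|\cdot\|_1$ for the $L^1$ norm on $[0,T]$. Fix $A\in\mathfrak g$ and orthonormal $B_1,\dots,B_m\in\mathfrak g$ with span $h_0$. Let $[h_0,h_0]$ be the span of the $[B_i,B_j]$, and let $\tilde Q:h_0\to h_0$ be symmetric and positive definite.

**Optimization Problem.** Given $T>0$ and $X_1\in G$, minimize

$$\eta(U)=\int_0^T\langle U(t),\tilde QU(t)\rangle\,dt \tag{1}$$

over the admissible controls $U:[0,T]\to h_0$ for which

$$\dot X=(A+U)X,\qquad X(0)=I,\qquad X(T)=X_1. \tag{2}$$

The admissible class may be any set of square-integrable controls that is closed under the addition of step functions. The piecewise $C^\infty$ controls, the bounded measurable controls, and all of $L^2$ are examples. Throughout, $U^0$ is an optimal control and $X_0$ is its trajectory.

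**Definition 1.1.** The control $U^0$ is *normal* if there is an $M_0\in\mathfrak g$ such that, for almost every $t$,

$$\langle\tilde QU^0(t),B_i\rangle=-\langle M_0,X_0(t)^{-1}B_iX_0(t)\rangle,\qquad i=1,\dots,m. \tag{3}$$

By convexity, (3) says exactly that $U^0(t)$ minimizes the Hamiltonian

$$\langle M_0,X_0(t)^{-1}(A+U)X_0(t)\rangle+\tfrac12\psi_0\langle U,\tilde QU\rangle$$

with $\psi_0=1$. Remark 3.1 and Example 3.1 compare this definition with the wording of Ref. 1.

## 2. Control Variations

A *variation* is a step function $V:[0,T]\to h_0$. Put $\hat V=X_0^{-1}VX_0$, which takes values in $\mathfrak g$, and define

$$L(V)=\int_0^T\hat V\,dt,\qquad K(V)=\frac12\iint_{\tau<t}[\hat V(t),\hat V(\tau)]\,d\tau\,dt,\qquad \ell(V)=\int_0^T\langle\tilde QU^0,V\rangle\,dt .$$

The change in cost is

$$\eta(U^0+V)-\eta(U^0)=2\ell(V)+\eta(V). \tag{4}$$

The change in endpoint is given by the first two terms of the Magnus expansion (Ref. 12).

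**Lemma 2.1.** For $\|V\|_1$ small, the trajectory $X$ of $U^0+V$ issuing from $I$ ends at $X_1\exp E(V)$. Here $E(V)\in\mathfrak g$ is continuous in $V$ for the $L^1$ norm, and

$$E(V)=L(V)+K(V)+O(\|V\|_1^3). \tag{5}$$

**Proof.** The matrix $Y=X_0^{-1}X$ satisfies $\dot Y=\hat VY$ and $Y(0)=I$. This is a differential equation on $G$, and for small $\|V\|_1$ its solution stays in a small exponential chart about $I$. Hence $E(V)=\log Y(T)$ lies in $\mathfrak g$. The Picard series shows that $Y(T)$ is continuous in $V$ and that

$$Y(T)=I+L(V)+\iint_{\tau<t}\hat V(t)\hat V(\tau)\,d\tau\,dt+O(\|V\|_1^3).$$

Now use $\log(I+D)=D-\frac12D^2+O(|D|^3)$ together with

$$L(V)^2=\iint_{\tau<t}\bigl(\hat V(t)\hat V(\tau)+\hat V(\tau)\hat V(t)\bigr)\,d\tau\,dt. \qquad\square$$

**Lemma 2.2.** Let $H_1,\dots,H_m:\mathfrak g\to h_0$ be linear. For each $\delta\in(0,T)$, there are variations $P_Z$, vanishing outside $[0,\delta]$ and depending affinely on $Z\in\mathfrak g$, such that

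(i) $L(P_Z)=0$ and $\ell(P_Z)=0$;

(ii) $K(P_Z)\to\sum_i[B_i,H_iZ]$ as $\delta\to0$, uniformly for bounded $Z$.

**Proof.** Let $k=4m$, and let $C_1,\dots,C_k$ be the list

$$H_1Z,\ B_1,\ -H_1Z,\ -B_1,\quad\dots,\quad H_mZ,\ B_m,\ -H_mZ,\ -B_m.$$

Each group of four sums to zero, and expanding the brackets within each group gives

$$\sum_bC_b=0,\qquad \frac12\sum_{b'<b}[C_b,C_{b'}]=\sum_i[B_i,H_iZ]. \tag{6}$$

Cut $[0,\delta]$ into $N=km(\nu+1)+1$ equal blocks, and cut each block into $k$ equal cells. Let $\chi_{ab}$ be the indicator function of the $b$th cell of the $a$th block, scaled to have integral $1$. For real weights $c_1,\dots,c_N$, put

$$f_b=\sum_{a=1}^Nc_a\chi_{ab},\qquad P_Z=\sum_{b=1}^kf_bC_b .$$

The conditions

$$L(f_bB_i)=0,\qquad\ell(f_bB_i)=0,\qquad 1\le b\le k,\quad 1\le i\le m,$$

are $N-1$ homogeneous linear equations in the $N$ weights, and they do not involve $Z$. Choose a solution with $\sum_a c_a^2=1$. Since every $C_b$ is a combination of the $B_i$, (i) follows.

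The bound $\|P_Z\|_1\le N\sum_b|C_b|$ is independent of $\delta$, and $X_0(t)\to I$ as $t\to0$. So replacing $\hat P_Z$ by $P_Z$ in the integral $K(P_Z)$ causes an error that tends to zero with $\delta$, uniformly for bounded $Z$. After this replacement, (6) shows that each pair of distinct blocks contributes zero and that the $a$th block contributes $c_a^2\sum_i[B_i,H_iZ]$. Summing over $a$ gives (ii). $\square$

## 3. Normality

Let $\mathfrak r\subseteq\mathfrak g$ be the span of the matrices $X_0(t)^{-1}B_iX_0(t)$ for $0\le t\le T$ and $1\le i\le m$. Taking $t=0$ shows that $h_0\subseteq\mathfrak r$. The next theorem therefore contains both sufficient conditions of Ref. 1: that of its Theorem 3.2, which is $\mathfrak g=\mathfrak r$, and that of its Theorem 3.3.

**Theorem 3.1.** If $\mathfrak g=\mathfrak r+[h_0,h_0]$, then $U^0$ is normal. In particular, every optimal control is normal when

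$$\mathfrak g=h_0+[h_0,h_0]. \tag{7}$$

**Proof.** Let $\mathcal S$ be the vector space of variations that vanish near $t=0$. Then $L(\mathcal S)\subseteq\mathfrak r$. A matrix orthogonal to $L(\mathcal S)$ is orthogonal to $\int_\alpha^\beta X_0^{-1}B_iX_0\,dt$ whenever $0<\alpha<\beta\le T$, and hence, by continuity, to $\mathfrak r$. Thus $L(\mathcal S)=\mathfrak r$. Using the hypothesis on a basis of $\mathfrak g$, we obtain linear maps $Z\mapsto S_Z\in\mathcal S$ and $H_i:\mathfrak g\to h_0$ with

$$Z=L(S_Z)+\sum_i[B_i,H_iZ],\qquad Z\in\mathfrak g. \tag{8}$$

We claim that

$$V\in\mathcal S,\quad L(V)=0\qquad\Longrightarrow\qquad\ell(V)=0. \tag{9}$$

Given such a $V$, let $\mathcal B\subset\mathfrak g$ be the closed ball of radius $1$ centered at $-K(V)$. By Lemma 2.2, we may fix $\delta$ so small that $V$ vanishes on $[0,\delta]$ and

$$\Bigl|K(P_Z)-\sum_i[B_i,H_iZ]\Bigr|\le\tfrac12,\qquad Z\in\mathcal B. \tag{10}$$

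For small real $s\ne0$, consider the variation

$$V_{s,Z}=s(V+P_Z)+s^2S_Z .$$

All estimates below are for $s\to0$ with $\delta$ fixed. They are uniform on $\mathcal B$, because $P_Z$ and $S_Z$ are affine in $Z$.

We have $L(V_{s,Z})=s^2L(S_Z)$. Since $P_Z$ acts before $V$,

$$K(V+P_Z)=K(V)+K(P_Z)+\tfrac12[L(V),L(P_Z)]=K(V)+K(P_Z).$$

Hence (5) gives

$$s^{-2}E(V_{s,Z})=K(V)+L(S_Z)+K(P_Z)+O(s).$$

By (8) and (10), the right-hand side is within distance $1$ of $K(V)+Z$ once $|s|$ is small. The continuous map

$$Z\mapsto Z-s^{-2}E(V_{s,Z})$$

therefore sends $\mathcal B$ into itself, and by Brouwer's theorem it has a fixed point $Z=Z(s)$. At that point $E(V_{s,Z})=0$, so the admissible control $U^0+V_{s,Z}$ steers $I$ to $X_1$. Optimality, (4), and $\ell(P_Z)=0$ now give

$$0\le2\ell(V_{s,Z})+\eta(V_{s,Z})=2s\,\ell(V)+O(s^2).$$

As $s$ may have either sign, (9) follows.

By (9), the functional $\ell$ on $\mathcal S$ factors through $L$. So there is an $M_0\in\mathfrak g$ with $\ell(V)=-\langle M_0,L(V)\rangle$ for all $V\in\mathcal S$. Take $V$ equal to $B_i$ on $[\alpha,\beta]$ and zero elsewhere. The two sides of (3) then have the same integral over every $[\alpha,\beta]\subset(0,T]$, so they agree almost everywhere. $\square$

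The proof is complete. The rest of this section relates it to the formulations in the literature and is not used in Section 4.

**Remark 3.1.** The multipliers in Ref. 1 are also required to satisfy a high-order inequality. For ours, this is automatic. A variation in the sense of Ref. 1 adds to $U^0$ a bounded function $W_s$, supported on an interval of length $O(s)$ ending at a time $t$. It has order $h$ only if the derivatives in $s$ of the state and the cost, of orders $1,\dots,h-1$, vanish at $s=0$. The inequality then requires $F^{(h)}(0)\ge0$, where

$$F(s)=\langle M_0,Y_s(t)-I\rangle+\psi_0\bigl(\ell(W_s)+\tfrac12\eta(W_s)\bigr)$$

and $Y_s=X_0^{-1}X$ for the perturbed trajectory $X$. By the Cauchy–Schwarz inequality,

$$\|W_s\|_1^2=O(s)\,\eta(W_s). \tag{11}$$

If $\psi_0=1$ and (3) holds, the terms of $F$ that are linear in $W_s$ cancel. Then

$$F(s)=\tfrac12\eta(W_s)+O(\|W_s\|_1^2)\ge0$$

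for small $s\ge0$. Since $F$ and its first $h-1$ derivatives vanish at $0$, the inequality follows.

**Example 3.1.** Normality in Theorem 3.3 of Ref. 1 has to mean that *some* multiplier has $\psi_0\neq0$, as in Definition 1.1. It cannot mean that every multiplier does. Take $\mathfrak g=\mathfrak{so}(3)$, $m=2$, $A=0$, and $X_1=I$. Then (7) holds, and $U^0=0$ is optimal. Let $\psi_0=0$, and let $M_0\in\mathfrak g$ be nonzero and orthogonal to $h_0$. The Hamiltonian vanishes identically. For a variation of order $h$ we have $\eta(W_s)=O(s^h)$, so (11) gives

$$F(s)=O(\|W_s\|_1^2)=O(s^{h+1}).$$

This multiplier therefore satisfies the high-order inequality as well. The variations used in Ref. 1 to exclude such multipliers change the cost at first order, by strict convexity, so they are not of order two in the sense just recalled.

**Remark 3.2.** The same proof yields the Goh condition for problem (1)–(2). Suppose that the spaces $X_0(t)^{-1}(h_0+[h_0,h_0])X_0(t)$ together span $\mathfrak g$. By continuity, finitely many times $t_j<T$ suffice. Let $\mathcal S$ consist of the variations that vanish near every $t_j$, and let $P_Z$ be a sum of loops, one on each interval $[t_j,t_j+\delta]$. The limit in Lemma 2.2(ii) for the $j$th loop is conjugated by $X_0(t_j)^{-1}$, and (8) is modified in the same way. The cross terms in $K$ still vanish, because $L$ annihilates each loop. Hence $U^0$ is normal. Consequently, if $U^0$ is not normal, some nonzero element of $\mathfrak g$ is orthogonal to $X_0(t)^{-1}(h_0+[h_0,h_0])X_0(t)$ for every $t$.

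## 4. Euler–Lagrange Equation

Complete $B_1,\dots,B_m$ to an orthonormal basis $B_1,\dots,B_\nu$ of $\mathfrak g$. The following is Theorem 3.4 of Ref. 1. The assumption made there that $\mathfrak g$ preserves a bilinear form is not needed.

**Theorem 4.1.** Let $\mathfrak g$ be closed under transposition. Suppose that $U^0$ is normal, as is always the case under (7). After a change on a null set, $U^0$ is real analytic. Moreover, there are $M\in\mathfrak g$ and real-analytic functions $v_{m+1},\dots,v_\nu$ such that

$$\Lambda(t)=\tilde QU^0(t)+\sum_{i=m+1}^\nu v_i(t)B_i \tag{12}$$

satisfies

$$X_0(t)MX_0(t)^{-1}={}^t\Lambda(t),\qquad \dot\Lambda=[\Lambda,\ {}^tA+{}^tU^0]. \tag{13}$$

**Proof.** Put $M=-{}^tM_0$, and define $\Lambda$ by the first equation in (13). Both lie in $\mathfrak g$. For $i\le m$ and almost every $t$, (3) gives

$$\langle\Lambda,B_i\rangle=\operatorname{tr}(MX_0^{-1}B_iX_0)=-\langle M_0,X_0^{-1}B_iX_0\rangle=\langle\tilde QU^0,B_i\rangle .$$

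So (12) holds almost everywhere with $v_i=\langle\Lambda,B_i\rangle$, and we redefine $U^0$ on a null set so that it holds everywhere. By (2),

$$\frac{d}{dt}\bigl(X_0MX_0^{-1}\bigr)=[A+U^0,\ X_0MX_0^{-1}].$$

Transposing gives the second equation in (13). By (12), $U^0$ is a fixed linear function of $\Lambda$. Thus $\Lambda$ solves an autonomous polynomial differential equation, and $\Lambda$, $U^0$, and the $v_i$ are real analytic. $\square$

## 5. Conclusions

For right-invariant systems with unconstrained control values and positive-definite quadratic cost, the bracket condition (7) implies that every optimal control is normal. When $\mathfrak g$ is closed under transposition, the Euler–Lagrange equation (13) follows by one differentiation. The proof rests on Lemma 2.2: weighted commutator loops correct any second-order error of the endpoint in the bracket directions, at no first-order cost. The closed-form integrations in Section 4 of Ref. 1 start from (13), and we have not revisited them.
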